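# Sampling under Strong Self-Concordance Takes $\tilde\Theta(\sqrt d)$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror Langevin methods bring the Hessian geometry of interior-point methods to sampling. Li, Tao, Vempala and Wibisono (2022) proved a mixing time of $\tilde O(d/\epsilon^2)$ under a coordinate-dependent variant of self-concordance, and asked for an affine-invariant guarantee in discrete time. We determine the query complexity of this problem, up to logarithms, when the mirror function is strongly self-concordant with an inverse-polylogarithmic parameter. Given only the mode, an affine-invariant Langevin algorithm reaches total variation error $\epsilon$ with $\sqrt d\,\mathrm{polylog}(d/\epsilon)$ queries. Conversely, every algorithm needs $\tilde\Omega(\sqrt d)$ adaptive rounds, even with polynomially many queries that return all derivatives. The algorithm is a path-following method whose central path consists of the biased stationary laws of coarse discretizations.

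## 1 Introduction

Consider the task of drawing a sample from $\nu\propto e^{-f}$, where $f$ is convex on an open convex set $\mathcal X\subseteq\mathbb R^d$. If $f$ is well-conditioned in the Euclidean norm, Langevin methods need $\tilde O(\sqrt d)$ queries (Cheng et al., 2018; Fan et al., 2023; Altschuler and Chewi, 2024). This has been reduced to $\tilde O(d^{1/3})$ at high accuracy (Chen et al., 2026) and to $d^{o(1)}$ at constant accuracy (OpenAI, 2026). These bounds depend on the coordinates, and they do not apply when $f$ blows up at a boundary.

In optimization, the remedy is to measure distances with the Hessian of a self-concordant function $\phi$. This leads to interior-point methods and their square-root iteration counts. The corresponding diffusion for sampling is the Mirror Langevin Dynamics of Zhang et al. (2020). For $\phi=f$ it is called the Newton Langevin Dynamics, and it converges at the same rate for every strictly log-concave target (Chewi et al., 2020).

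Much less is known in discrete time. Li et al. (2022) showed that the Euler discretization mixes in $\tilde O(d/\epsilon^2)$ steps if $\phi$ has a small *modified* self-concordance parameter. They also showed that this parameter is not affine-invariant and can be arbitrarily large for a log-barrier in the plane. They asked for a better discretization, for an analysis under a natural notion of self-concordance, and for an affine-invariant guarantee in the Newton case. Their motivating question was whether Hessian geometry can do for sampling what it does for optimization.

We answer these questions under *strong* self-concordance (Laddha et al., 2020), which is the affine-invariant form of their condition. We also need the parameter to be small, in our case inverse-polylogarithmic. We give an algorithm that makes $\tilde O(\sqrt d)$ queries from a cold start, with polylogarithmic dependence on the accuracy (Theorem 3.1). We then show that no algorithm does better (Theorem 3.2).

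The difficulty is that the Hessian at the mode says little about the Hessian at a typical sample. Annealing finds the latter in about $\sqrt d$ stages, but an accurate sample at every stage is too expensive. We therefore anneal with a very coarse, heavily biased discretization, and afterwards remove the bias continuously. Halving a step size $s$ takes about $s\sqrt d$ stages of cost about $1/s$ each, so every scale costs $\tilde O(\sqrt d)$.

## 2 Algorithm and Problem Set-Up

### 2.1 Problem set-up

Let $\phi\in C^3(\mathcal X)$ have Hessian $H=\nabla^2\phi\succ0$ and tend to infinity at the boundary of $\mathcal X$. Let $f\in C^2(\mathcal X)$ have a minimizer $x^*\in\mathcal X$, which is given to the algorithm. We set $f=\infty$ outside $\mathcal X$. A **query** at $x$ reports whether $x\in\mathcal X$ and, if so, returns $f(x)$, $\nabla f(x)$ and $H(x)$.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_{S_p}$ for the Schatten $p$-norm. For an invertible matrix $B$, define
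$$|v|_B=\|B^{-1}v\|,\qquad E_B(x)=B^\top H(x)B-I,\qquad R_B(x)=x-BB^\top\nabla f(x).$$

We scale $\phi$ so that $\nabla^2f\preceq H$ (see Section 3). The algorithm has one parameter $L$, a power of two, which determines
$$T=L^3,\qquad \eta=L^{-2},\qquad \tau=\frac1{L^4\sqrt d}.$$
We also put $J=\lceil\frac12\log_2d\rceil$ and $h=2^{-J}$, so that $\frac1{2\sqrt d}<h\le\frac1{\sqrt d}$.

### 2.2 Kinetic Langevin Dynamics as a delay equation

The Kinetic Langevin Dynamics with friction 2 is
$$dX_t=V_t\,dt,\qquad dV_t=-\nabla f(X_t)\,dt-2V_t\,dt+2\,dW_t.\tag{1}$$
Formally, $(\frac d{dt}+1)^2X=R_I(X)+2\dot W$, and the Green's function of the left side is $se^{-s}$. This suggests the preconditioned recursion
$$x(t)=\sigma B\xi(t)+\int R_B(x(t-s))\,\mu(ds),\qquad \xi(t)=2\int_{t-L}^t(t-s)e^{-(t-s)}dW_s.\tag{2}$$
Here $W$ is a two-sided Brownian motion, $\sigma\in[0,1]$ is a noise level, and $\mu$ is a probability measure on delays.

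For $0\le j\le J$, define $\mu_j$ as follows: draw $s>0$ with density $se^{-s}$, and round $\min(s,L)$ up to a multiple of $2^{-j}$. With $\mu=\mu_j$, recursion (2) is a discretization with step size $2^{-j}$. Mixtures of $\mu_j$ and $\mu_{j+1}$ interpolate between two step sizes. They also keep (2) invariant under time translation, which is why one matrix $B$ can precondition all its iterates.

### 2.3 Path-Following Langevin Algorithm

Phase $n$ is the time interval $((n-1)T,nT]$, and $t_n$ is its midpoint. It has a noise level $\sigma_n$, a delay measure $\mu^n$, and a set $\Gamma_n\subseteq h\mathbb Z$ of active times. For $n\le0$ these are $0$, $\mu_0$ and $\mathbb Z$. They then follow a fixed **plan**, with one increment per phase.

1. *Heat.* Raise $\sigma$ to 1 in increments of $h$.
2. For $j=0,\dots,J-1$:
   - *Slide.* Take $\Gamma=2^{-j}\mathbb Z\cup(s+2^{-j}\mathbb Z)$ for $s=h,2h,\dots,2^{-j-1}$.
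   - *Blend.* Take $\mu=(1-\lambda)\mu_j+\lambda\mu_{j+1}$, raising $\lambda$ from 0 to 1 in increments of $\eta2^jh$.

The plan has $N=O(L^2\sqrt d)$ phases. The **Path-Following Langevin Algorithm (PFLA)** has two stages.

**First stage.** Set $\hat x(t)=x^*$ for $t\le0$ and $B_n=H(x^*)^{-1/2}$ for $n\le1$. In phase $n=1,\dots,N$:

1. For each $t\in\Gamma_n\setminus\Gamma_{n-1}$ among the last $L$ time units before the phase, set $\hat x(t)=\hat x(t-h)$. Note that $t-h\in\Gamma_{n-1}$.
2. Compute $\hat x(t)$ for the times $t\in\Gamma_n$ in the phase, using (2) with parameters $(\sigma_n,B_n,\mu^n)$.
3. With $\hat E_n=E_{B_n}(\hat x(t_n))$ and the convention $0/0=0$, set
$$U_n=\hat E_n^{L-1}/\|\hat E_n^{L-1}\|_{\rm HS},\qquad B_{n+1}=B_n(I-\eta U_n).$$

**Second stage.** Change coordinates so that $B_N=I$, and start from $x=\hat x(NT)$. Repeat the following $\lceil L^2/\tau\rceil+1$ times, and output $x$.

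1. Draw $y\sim\mathcal N(x,\tau I)$, and define
$$u(z)=y-\tau\nabla f(y)+\sqrt\tau z,\qquad w(z)=\langle\nabla f(y),u(z)\rangle-f(u(z)).$$
2. Draw independent $z_0,\dots,z_L\sim\mathcal N(0,I)$. Accept each $z_i$, $i\ge1$, with probability $\min(1,e^{w(z_i)-w(z_0)-2})$. Set $x=u(z_i)$ for the first accepted $z_i$.

If a query falls outside $\mathcal X$, or if no proposal is accepted, PFLA stops and outputs $x^*$.

PFLA uses polynomially many arithmetic operations. It is affine-invariant in law, since an affine change of variables amounts to a rotation of the Gaussian noise.

## 3 Main Result: Query Complexity of Sampling

We make the following assumptions, for all $x\in\mathcal X$.

**(B1)** $\phi$ is **strongly self-concordant** with parameter $\alpha$:
$$\big\|H(x)^{-1/2}\,\nabla^3\phi(x)[v]\,H(x)^{-1/2}\big\|_{\rm HS}\le2\sqrt\alpha\,\sqrt{v^\top H(x)v}\qquad\forall\,v\in\mathbb R^d.$$

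**(B2)** $f$ is **$M$-smooth** relative to $\phi$: $\nabla^2f(x)\preceq MH(x)$.

**(B3)** $f$ is **$m$-strongly convex** relative to $\phi$: $\nabla^2f(x)\succeq mH(x)$, where $m>0$.

Let $\kappa=M/m$. In the Newton case $\phi=f$ we have $m=M=1$, and only (B1) remains.

**Theorem 3.1.** *There is a universal constant $C_0$ with the following property. Let $0<\epsilon\le\frac12$, and let $L$ be the least power of two that is at least $C_0\kappa\log(2\kappa d/\epsilon)$. Assume (B1), (B2), (B3) with $\alpha\le m/L^{10}$. Then PFLA, run with the mirror function $M\phi$, makes $O(L^7\sqrt d)$ queries, and its output is within total variation distance $\epsilon$ of $\nu$.*

**Theorem 3.2.** *There is a universal constant $c_0>0$ with the following property. Let $0<\alpha\le1$ and $Q\ge d\ge2$, and suppose that*
$$k=\big\lfloor c_0\,\alpha\sqrt{d/\log Q}\big\rfloor\ge1.$$
*Consider any randomized algorithm that knows $x^*$ and makes at most $Q$ queries in at most $k$ adaptive rounds. Allow each query in $\mathcal X$ to return all derivatives of $f$. Then there is a smooth $f=\phi$ satisfying (B1) for which the output is at total variation distance at least $0.9$ from $\nu$.*

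The proofs are in Sections 4.3 and 4.4. Together the theorems give the following.

**Corollary 3.3.** *Fix $\kappa\ge1$, $0<\epsilon\le\frac12$ and $A>10$. Under (B1), (B2), (B3) with $\alpha/m=(\log d)^{-A}$, the worst-case number of queries needed to sample to error $\epsilon$ is $\tilde\Theta(\sqrt d)$. The same is true of the number of rounds when polynomially many queries are allowed.*

### 3.1 Discussion of result

**The assumptions.** The modified self-concordance condition of Zhang et al. (2020) and Li et al. (2022) is
$$\|\sqrt{H(x')}-\sqrt{H(x)}\|_{\rm HS}\le\sqrt\alpha\,\|\nabla\phi(x')-\nabla\phi(x)\|.$$
Differentiating it at $x$, in coordinates where $H(x)=I$ and with the symmetric square root, gives exactly (B1) at $x$. Assumptions (B2) and (B3) follow from the other two assumptions of Li et al. Their threshold is $\alpha<m$ and ours is smaller by a factor $L^{10}$, so neither theorem contains the other. We have not optimized the powers of $L$.

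Condition (B1) holds for any sum of a convex quadratic and terms $g_i(\langle a_i,x\rangle)$ with $|g_i'''|\le2\sqrt\alpha\,(g_i'')^{3/2}$, regardless of the number of terms and of the vectors $a_i$ (Appendix B.1). In particular, every log-barrier of a polytope has $\alpha=1$. Theorem 3.1 thus covers $e^{-\beta\phi}$ times any Gaussian factor, for every $\phi$ with parameter 1 and every $\beta\ge\mathrm{polylog}(d/\epsilon)$. It does not cover the uniform distribution.

**Earlier upper bounds.** Ahn and Chewi (2021) and Chen et al. (2026) work under ordinary self-concordance, but assume exact simulation of the mirror Brownian motion. Wang et al. (2026) prove convergence of a kinetic mirror diffusion under (B1) and (B3); their discretization needs an isometric Euclidean chart. Metropolis-adjusted methods (Srinivasan et al., 2024; Kook and Vempala, 2024) need only local queries and allow larger $\alpha$, but their bounds are at least linear in $d$. We know of no earlier sublinear bound under the assumptions of Theorem 3.1. For polytopes with explicitly given constraints, Gu et al. (2026) obtain fast samplers that also exploit concentration of the Hessian. We claim no improvement in that setting.

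**Earlier lower bounds.** The high-dimensional bounds of Chewi et al. (2023) use Gaussian targets, which a single Hessian query reveals. Those of Zhou et al. (2024) concern exponentially small error. Dogariu (2026) proves an $\Omega(\log d)$ bound on rounds for well-conditioned targets. For $\alpha=0$ and $\kappa=2$, the optimal exponent of $d$ is zero (OpenAI, 2026). Corollary 3.3 shows that an inverse-polylogarithmic $\alpha$ already raises it to exactly $\frac12$.

**Borrowed ideas.** The update of $B_n$ is a matrix version of the chasing game of Lee and Sidford (2014). The second stage is the proximal sampler of Lee et al. (2021), with a rejection step adapted from Fan et al. (2023). Initializing a high-accuracy sampler by kinetic Langevin follows Altschuler and Chewi (2024). The lower bound uses a hidden chain as in Nemirovski (1994), and excludes large queries by a wall as in Bubeck et al. (2019).

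## 4 Proof of main result

Section 4.1 collects the tools, and Section 4.2 applies them to PFLA. The lemmas of both sections are proved in Appendix A.

After replacing $\phi$ by $M\phi$, we have
$$\kappa^{-1}H\preceq\nabla^2f\preceq H,\qquad\sqrt\alpha\le L^{-5}.$$
The constants $c,C$ and all implied constants are universal, and $C_0$ is taken large in terms of them. Thus $L$ is large, and both $\kappa$ and $\log d$ are at most $L/C_0$.

An event holds **with high probability (w.h.p.)** if it fails with probability at most $e^{-cL}$. An intersection of $(dL)^{O(1)}$ such events again holds w.h.p.

### 4.1 A review of the tools

We use four known results.

**(T1)** A centered Gaussian vector $G$ satisfies $\mathbb P(\|G\|^2>t\,\mathbb E\|G\|^2)\le2e^{-t/4}$ and $\mathbb E\|G\|^L\le(L\,\mathbb E\|G\|^2)^{L/2}$. A standard Gaussian vector lies within distance $r$ of any set of probability at least $\frac12$, except with probability $e^{-r^2/2}$ (Borell, 1975).

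**(T2)** A centered Gaussian symmetric matrix $Y$ satisfies $\mathbb E\operatorname{Tr}Y^L\le L^{L/2}\operatorname{Tr}(\mathbb EY^2)^{L/2}$ for even $L$. This is the noncommutative Khintchine inequality (Buchholz, 2001).

**(T3)** A log-concave random vector $X$ has Poincaré constant at most $C\,\mathbb E\|X-x_0\|^2$, for any $x_0$ (Kannan et al., 1995; Bobkov, 1999).

**(T4)** Suppose the potential in (1) is $C^2$ and strongly convex on $\mathbb R^d$ with bounded Hessian, and its Gibbs measure has Poincaré constant at most $P$, where $P\ge1$. Then in time $t$, the dynamics multiplies the $\chi^2$-divergence to its stationary law by at most $Ce^{-ct/P}$ (Cao et al., 2023, Theorem 1).

We also need a localized form of the Maurey–Pisier rotation argument (Pisier, 1986).

**Lemma 4.1.** *Let $z,z'$ be independent standard Gaussian vectors of dimension $(dL)^{O(1)}$. Suppose $z\in\Omega$ w.h.p., and let $\Omega^+$ be the open unit neighborhood of $\Omega$.*

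*(a) W.h.p., $z\cos\theta+z'\sin\theta\in\Omega^+$ for all $\theta\in[0,\frac\pi2]$. The same holds if only a fixed subset of the coordinates of $z$ is rotated.*

*(b) Let $F$ be a $C^1$ map from $\Omega^+$ to a finite-dimensional normed space, with $\mathbb E\|DF(v)z'\|^L\le\Lambda^L$ for all $v\in\Omega^+$. Then w.h.p. $F(z)$ is within $5\Lambda$ of a deterministic point.*

### 4.2 Application to PFLA

#### 4.2.1 Local contraction

Call $x$ **$\rho$-good** for $B$ if $x\in\mathcal X$ and $\|E_B(x)\|\le\rho$.

**Lemma 4.2.** *If $x$ is $\frac12$-good for $B$, then*
$$\tfrac1{2\kappa}I\preceq B^\top\nabla^2f(x)B\preceq\tfrac32I,\qquad\|B^\top\nabla^3\phi(x)[v]B\|_{\rm HS}\le4L^{-5}|v|_B.$$
*If $x$ is $\frac25$-good and $|x'-x|_B\le L^4$, then the segment $[x,x']$ is $\frac12$-good, and*
$$\|E_B(x')-E_B(x)\|_{\rm HS}\le4L^{-5}|x'-x|_B,\qquad|R_B(x')-R_B(x)|_B\le(1-\tfrac1{2\kappa})|x'-x|_B.$$

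We first study nonadaptive preconditioners. A **schedule** consists of the plan and deterministic matrices $B_{n+1}=B_n(I-\eta U_n)$, $n\ge0$, where $B_0=H(x^*)^{-1/2}$ and each $U_n$ is symmetric with $\|U_n\|_{\rm HS}\le1$. We allow the plan to be prolonged by repeating its last phase $(dL)^{O(1)}$ times. Passing between $B_n$ and $B_{n+1}$ changes norms by a factor of at most $1+2\eta$, and changes a goodness level $\rho\le\frac12$ by at most $4\eta$.

The **run** $x$ of a schedule solves (2) at *every* time in $h\mathbb Z$, with $x(t)=x^*$ for $t\le0$. It is undefined once it leaves $\mathcal X$. Goodness at time $t$, and the norm $|\cdot|_t$, refer to the matrix in use at time $t$. Times and delays lie in $h\mathbb Z$ unless stated otherwise.

For $0\le r\le T$, the **delayed run** $x^r$ has the same noise as $x$, but uses at time $t$ the parameters of time $t-r$. Since $\xi$ is stationary,
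$$x^r(\cdot)\ \text{ has the same law as }\ x(\cdot-r).\tag{3}$$

**Lemma 4.3.** *Let $q=1-\frac1{4\kappa}$, and fix a schedule, possibly delayed. Let $y$ be $\frac13$-good on $(a-L,b]$ and satisfy (2) on $(a,b]$ up to errors of norm at most $u$. Let $x$ be within $u_0$ of $y$ on $(a-L,a]$, and continue it by (2). If $u_0+4\kappa u\le L^4/2$, then $x$ is defined up to time $b$, and*
$$|x(t)-y(t)|_t\le4\kappa u+u_0\,q^{(t-a)/L}\qquad(a<t\le b).$$
*Within phase $n$, the same holds with all times restricted to $\Gamma_n$.*

#### 4.2.2 The path of biased laws

Let $\mathcal G_n$ be the event that, for all $t\le nT$ and $0\le r\le T$,
$$x(t)\text{ is }\tfrac15\text{-good},\qquad|x(t)-x(t-h)|_t\le L^2,\qquad|x(t)-x^r(t)|_t\le L^2.$$
Define the typical Hessian of phase $n$, and its deviation from the preconditioner, by
$$\bar H_n=\mathbb E\big[H(x(t_n))\,;\ x(t_n)\text{ is defined and }\tfrac12\text{-good}\big],\qquad\bar E_n=B_n^\top\bar H_nB_n-I.$$
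Both depend only on $B_0,\dots,B_n$.

**Lemma 4.4.** *Suppose $\mathbb P(\mathcal G_n)\ge\frac12$, and fix a matrix $U$ with $\|U\|_{\rm HS}\le1$. W.h.p., the following hold for all $k\le n$ and all $t$ in phase $k$.*

*(a) $x(t)$ is $\frac14$-good and $|x(t)-x(t-h)|_t\le2L^2$.*

*(b) $\|E_{B_k}(x(t))-\bar E_k\|\le\eta/2$.*

*(c) $\|UB_k^{-1}(x(t)-x(t-s))\|\le2L^2$ for $0\le s\le L$.*

*(d) If $x'$ is the run obtained by resampling the increments of $W$ before $t_n$, then $|x(t)-x'(t)|_t\le1$ whenever $t\ge nT-2L$.*

**Lemma 4.5.** *Suppose $\|\bar E_k\|\le\frac1{10}$ for all $k\le n$. Then, for every choice of $U_n$, the event $\mathcal G_{n+1}$ holds w.h.p., and*
$$\|B_n^\top(\bar H_{n+1}-\bar H_n)B_n\|_{\rm HS}\le5L^{-3}.$$

#### 4.2.3 Following the path

So the typical Hessian moves slowly in Hilbert–Schmidt norm, and one query reveals it in operator norm. This is enough to track it.

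**Lemma 4.6.** *Let $E,\hat E,\Xi$ be symmetric, with $\|E\|_{S_L}\le100/L$, $\|\hat E-E\|\le\eta$ and $\|\Xi\|_{\rm HS}\le5L^{-3}$. Put $U=\hat E^{L-1}/\|\hat E^{L-1}\|_{\rm HS}$. Then*
$$E'=(I-\eta U)(I+E+\Xi)(I-\eta U)-I$$
*satisfies $\|E'\|_{S_L}\le100/L$.*

The matrices chosen by PFLA depend on its own noise. Lemma 4.4(d) lets us remove this dependence.

**Lemma 4.7.** *W.h.p., the schedule produced by the first stage satisfies $\|\bar E_n\|\le100/L$ for all $n\le N$. Moreover, there is a process $x$ that, conditionally on $B_1,\dots,B_N$, is distributed as the run of this schedule, and for which $|\hat x(NT)-x(NT)|_{B_N}\le1$ w.h.p.*

#### 4.2.4 Reaching the target

In the next two lemmas we use coordinates in which $B_N=I$.

**Lemma 4.8.** *Suppose a schedule satisfies $\|\bar E_n\|\le100/L$ for all $n\le N$. Then its run can be coupled with $X\sim\nu$ so that, w.h.p., $\|x(NT)-X\|\le L^3/2$ and*
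$$X\text{ is }\tfrac14\text{-good},\qquad\|\nabla f(X)\|\le7L^3\sqrt d.\tag{4}$$

**Lemma 4.9.** *Suppose $X\sim\nu$ satisfies (4) w.h.p., and the second stage starts within distance $L^3$ of $X$ w.h.p. Then its output is within total variation distance $e^{-cL}$ of $\nu$.*

### 4.3 Proof of Theorem 3.1: Upper bound

Condition on $B_1,\dots,B_N$. By Lemma 4.7 and Markov's inequality, w.h.p. the schedule satisfies the hypothesis of Lemma 4.8, and the bound $|\hat x(NT)-x(NT)|_{B_N}\le1$ holds conditionally w.h.p. Lemma 4.8 then supplies the hypotheses of Lemma 4.9. Hence the total variation error is at most $e^{-cL}$, which is at most $\epsilon$ for large $C_0$.

Heating uses $O(T/h)$ queries. Level $j$ has $O(L^22^{-j}/h)$ phases with $O(2^jT)$ queries each, for a total of $O(L^5\sqrt d)$. There are $J\le L$ levels. The second stage uses $O(L^3/\tau)=O(L^7\sqrt d)$ queries. ∎

### 4.4 Proof of Theorem 3.2: Lower bound

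The hard potential describes a hidden chain of beads with bounded friction. An entropic force, which vanishes from the equation for the mode, pulls on one end. Under $\nu$ the whole chain has moved, but an algorithm discovers only one bead per round.

Since $k\ge1$ and $c_0$ is small, $d$ is large. With a large constant $C_2$, chosen before $c_0$, set
$$\ell=k+1,\quad\beta=4/\alpha,\quad K=25\beta d,\quad b=C_2\sqrt{\beta\log Q},\quad\Delta=4b\ell,\quad r=8\beta\Delta.$$

Fix smooth even functions $\chi_0$ on $(-3,3)$ and $\psi_0$ on $\mathbb R$, with positive second derivatives, both equal to $t^2/8$ on $[-2,2]$. Require $\chi_0''=(3-|t|)^{-2}$ near $\pm3$ and $\psi_0''=t^{-2}$ for large $|t|$. Put
$$\chi(t)=b^2\chi_0(t/b),\qquad\psi(t)=b^2\psi_0(t/b),\qquad\Psi(t,t')=\chi(t-t')+\psi(t+t').$$

Write $x=(s,u,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^{d-1-n}$, where $n=\lfloor(d-1)/2\rfloor$. For orthonormal $e_1,\dots,e_\ell\in\mathbb R^{d-1-n}$, let $w_0=s$ and $w_i=\langle e_i,w\rangle$. Let $P_i$ be the projection onto the orthogonal complement of $e_1,\dots,e_i$. Define
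$$F(s,w)=\sum_{i=0}^{\ell-1}\Psi(w_i,w_{i+1})+2\psi(w_\ell)+\tfrac12\|P_\ell w\|^2,$$
$$f(x)=\frac{2\beta ns}r-\beta\sum_{j=1}^n\log\Big(\big(1+\tfrac sr\big)^2-u_j^2\Big)-K\log\Big(1-\frac{F(s,w)}K\Big),\tag{5}$$
on the domain $\mathcal X=\{F<K,\ \max_j|u_j|<1+s/r\}$.

The following lemmas are proved in Appendix B.

**Lemma 4.10.** *The function $\phi=f$ in (5) meets the requirements of Section 2.1 and satisfies (B1), with $x^*=0$.*

**Lemma 4.11.** *The set $S=\mathcal X\cap\{w_\ell>b\}$ has $\nu(S)\ge0.97$.*

**Lemma 4.12.** *If $e_1,\dots,e_\ell$ is a uniformly random orthonormal frame, the output of the algorithm lies in $S$ with probability at most $0.01$.*

By Lemma 4.12, for some fixed frame the output lies in $S$ with probability at most $0.01$. For this frame, $f$ is admissible by Lemma 4.10, and the total variation distance is at least $0.96$ by Lemma 4.11. ∎

## 5 Discussion

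The lower bound holds for $\alpha=1$, while the upper bound needs $\alpha$ to be inverse-polylogarithmic. Closing this gap calls for another idea. For a product of Gamma distributions with constant shape, the Hessian does not concentrate in operator norm, so no single preconditioner serves all typical points.

Our proof also depends on the Hilbert–Schmidt norm in (B1). Theorem 3.2 applies to ordinary self-concordance, which defines a larger class, but we do not know whether $\sqrt d$ is attainable there.

Finally, the lower bound measures the cost of finding the typical set. It leaves open the cost of further samples once one is known, as well as the optimal dependence on $\kappa$.

## A Proofs of Lemmas

**The noise.** The coordinates of $\xi$ are independent. Without the truncation at $L$, each would have covariance function $(1+|t|)e^{-|t|}$. Hence each coordinate of $\xi(t)$ has variance at most 1, and each coordinate of $\xi(t)-\xi(t-h)$ has variance at most $4h^2$. By (T1), for fixed $U$ with $\|U\|_{\rm HS}\le1$, w.h.p. at all times considered,
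$$\|\xi(t)\|\le\sqrt{dL},\qquad\|\xi(t)-\xi(t-h)\|\le\sqrt L,\qquad\|U\xi(t)\|\le\sqrt L.\tag{6}$$

On each grid interval, $\xi$ depends on $W$ only through $\int e^sdW_s$ and $\int se^sdW_s$. Orthonormalizing these gives $\xi(t)=A_tz$ with $\|A_t\|\le1$. Here $z$ is a standard Gaussian vector of dimension $(dL)^{O(1)}$, with one block per interval.

**A smooth approximation.** Since $f-\phi/\kappa$ is convex, $f$ tends to infinity at $\partial\mathcal X$. Since $f$ is also strictly convex and has a minimizer, its sublevel sets are compact subsets of $\mathcal X$. Define
$$f_\delta(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\delta}\Big\}+\frac\delta2\|x\|^2.$$
The minimizing $y$ is a $C^1$ function of $x$, so $f_\delta$ is $C^2$ and strongly convex on $\mathbb R^d$, with bounded Hessian. As $\delta\to0$, we have $f_\delta\to f$ pointwise, and in $C^2$ on compact subsets of $\mathcal X$. By dominated convergence, $\nu_\delta\propto e^{-f_\delta}$ tends to $\nu$ in total variation, and its normalizing constant and second moment converge.

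### A.1 Proof of Lemma 4.1: Localized concentration

Let $z_\theta$ be the rotated vector, which is standard Gaussian for each $\theta$. W.h.p. its speed is $(dL)^{O(1)}$ uniformly in $\theta$. Part (a) follows by a union bound over $(dL)^{O(1)}$ equally spaced angles.

On the event in (a),
$$\|F(z')-F(z)\|\le\int_0^{\pi/2}\|DF(z_\theta)\dot z_\theta\|\,\mathbf 1\{z_\theta\in\Omega^+\}\,d\theta.$$
The vector $\dot z_\theta$ is standard Gaussian and independent of $z_\theta$. So the right side has $L$-th moment at most $(\pi\Lambda/2)^L$, and it exceeds $5\Lambda$ with probability at most $e^{-L}$. By Fubini's theorem, we can fix a value of $z'$ for which $\|F(z')-F(z)\|\le5\Lambda$ w.h.p. ∎

### A.2 Proof of Lemma 4.2: Geometry near a good point

At a $\frac12$-good point, $\frac12I\preceq B^\top HB\preceq\frac32I$. The first two bounds follow from (B1)–(B3), since $2(3/2)^{3/2}\le4$.

Now move from $x$ toward $x'$. While the segment is $\frac12$-good, $E_B$ changes by at most $4L^{-5}|x'-x|_B\le4/L<\frac1{10}$. Also $\phi$ stays bounded, so the segment cannot reach $\partial\mathcal X$. By continuity the whole segment is $\frac12$-good. Integrating the first two bounds along it gives the last two. ∎

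### A.3 Proof of Lemma 4.3: Stability of the recursion

Let $e=x-y$. We show by induction on $t$ that $|e(t)|_t\le4\kappa u+u_0q^{(t-a)_+/L}$. This holds on $(a-L,a]$.

For $t>a$, the induction hypothesis allows us to apply Lemma 4.2 to $y(t-s)$ and $x(t-s)$, with the matrix of time $t$. Since $(1-\frac1{2\kappa})(1+2\eta)\le q$,
$$|e(t)|_t\le u+q\max_{s\in\operatorname{supp}\mu}|e(t-s)|_{t-s}\le u+q\big(4\kappa u+u_0q^{(t-a)/L-1}\big).$$
This is the claimed bound, and Lemma 4.2 gives $x(t)\in\mathcal X$. The last statement holds because $\Gamma_n$ is closed under subtracting the delays in $\mu^n$. ∎

In the same way, the derivative $\dot x$ of a $\frac13$-good run along a perturbation $\dot\xi$ of the noise satisfies
$$|\dot x(t)|_t\le\|\dot\xi(t)\|+q\max_{0<s\le L}|\dot x(t-s)|_{t-s}.\tag{7}$$

### A.4 Proof of Lemma 4.4: Concentration along a run

**(a)** By (T1), w.h.p. $z$ is within distance $\sqrt L$ of $\mathcal G_n$. By Lemma 4.3 with $u=\sqrt L$, the run is then within $4\kappa\sqrt L\le L^2/4$ of a run in $\mathcal G_n$. Together with Lemma 4.2, this proves (a).

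Let $\Omega$ be the event in (a). By Lemma 4.3, the run is $\frac13$-good on $\Omega^+$. There $z\mapsto x(t)$ is $C^1$, and (7) shows that $G=B_k^{-1}D_zx(t)$ satisfies $\|G\|\le4\kappa\le L/2$.

**(b)** Apply Lemma 4.1 to $F(z)=E_{B_k}(x(t))$ in the operator norm. We have $DF\,z'=\mathsf T[Gz']$, where $\mathsf T[v]=B_k^\top\nabla^3\phi(x(t))[B_kv]B_k$. The third derivative is symmetric, so $\mathsf T[v']v=\mathsf T[v]v'$. For a unit vector $v$, Lemma 4.2 therefore gives
$$v^\top\,\mathbb E\big(\mathsf T[Gz']^2\big)\,v=\|\mathsf T[v]G\|_{\rm HS}^2\le4L^{-8}.$$
By (T2), and since $2d^{1/L}L^{-7/2}\le L^{-3}$, we may take $\Lambda=L^{-3}$. Hence $E_{B_k}(x(t))$ is w.h.p. within $5L^{-3}$ of a deterministic matrix $\mathsf E_t$.

Let $t-r$ and $t$ both lie in phase $k$. By (3), $E_{B_k}(x^r(t))$ is w.h.p. within $5L^{-3}$ of $\mathsf E_{t-r}$. On $\mathcal G_n$ it is within $4L^{-3}$ of $E_{B_k}(x(t))$. These events have a common point, so $\|\mathsf E_t-\mathsf E_{t-r}\|\le14L^{-3}$. Also $\|\mathsf E_{t_k}-\bar E_k\|\le6L^{-3}$. The total error is at most $25L^{-3}\le\eta/2$.

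**(c)** Apply Lemma 4.1 to $UB_k^{-1}x(t)$ and to $UB_k^{-1}x(t-s)$. Their Jacobians have Hilbert–Schmidt norm at most $L$, so (T1) allows $\Lambda=L^{3/2}$. As in (b), using (3) and $\mathcal G_n$, the two deterministic centers are within $L^2+10L^{3/2}$ of each other. The total is at most $L^2+20L^{3/2}\le2L^2$.

**(d)** Rotate the blocks of $z$ before $t_n$ into their resampled values. By Lemma 4.1(a), the arc stays in $\Omega^+$ w.h.p. Along it, w.h.p. $\|\dot\xi(t)\|\le(dL)^{O(1)}$, and $\dot\xi(t)=0$ for $t\ge t_n+L$. For $t\ge nT-2L$, inequality (7) gives $|\dot x(t)|_t\le(dL)^{O(1)}q^{L^2/2-3}\le\frac12$. Integrating over the arc proves (d). ∎

### A.5 Proof of Lemma 4.5: Advancing by one phase

The event $\mathcal G_0$ is certain. By induction on $n$ we may assume $\mathbb P(\mathcal G_n)\ge\frac12$. This is all we use from the previous step, so the constants in "w.h.p." do not deteriorate with $n$.

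Let $y=x^T$. By (3), w.h.p. $y$ satisfies the time-shifted conclusions (a)–(c) of Lemma 4.4 up to time $(n+1)T$, for each $U\in\{U_0,\dots,U_n\}$. We assume this and (6). By (b) and the hypothesis, $y$ is $\frac18$-good for the schedule with any delay $r\in[0,T]$.

Let $t$ lie in phase $k+1$, where $0\le k\le n$. At time $t$, $y$ uses the parameters $(\sigma,B,\mu)$ of phase $k$. The run $x^r$ uses either these or the next parameters $(\sigma',B',\mu')$, where $B'=B(I-\eta U)$ and $U=U_k$. Switching parameters changes the right side of (2), evaluated along $y$, by
$$\underbrace{(\sigma'B'-\sigma B)\xi(t)}_{I}+\underbrace{\int R_{B'}(y(t-s))\,(\mu'-\mu)(ds)}_{II}+\underbrace{(BB^\top-B'B'^\top)\int\nabla f(y(t-s))\,\mu(ds)}_{III}.$$

**First term.** By (6), $|I|_B\le h\|\xi(t)\|+\eta\|U\xi(t)\|\le2\sqrt L$.

**Second term.** This vanishes except during blending, when $\mu'-\mu=\eta2^jh(\mu_{j+1}-\mu_j)$. The measures $\mu_j$ and $\mu_{j+1}$ can be coupled within $2^{-j}/h$ grid steps. By (a) and Lemma 4.2, one step changes $R_{B'}(y)$ by at most $3L^2$. Hence $|II|_B\le3\eta L^2=3$.

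**Third term.** We have $BB^\top-B'B'^\top=\eta B(2I-\eta U)UB^\top$. The recursion for $y$ can be rewritten as
$$B^\top\int\nabla f(y(t-s))\,\mu(ds)=\sigma\xi(t)-\int B^{-1}\big(y(t)-y(t-s)\big)\mu(ds).\tag{8}$$
By (c) and (6), $|III|_B\le3\eta(\sqrt L+2L^2)\le7$.

Thus $y$ satisfies the recursion of every $x^r$ up to errors of norm $3\sqrt L$. By Lemma 4.3, every $x^r$, including $x=x^0$, stays within $12\kappa\sqrt L\le L^{3/2}$ of $y$. Next, $x(\cdot-h)$ satisfies the recursion of $x^h$ with $\xi(t)$ replaced by $\xi(t-h)$. By (6) and Lemma 4.3, it stays within $L^{3/2}$ of $x^h$. These bounds and Lemma 4.2 give $\mathcal G_{n+1}$.

Finally, $y(t_{n+1})$ has the law of $x(t_n)$, and w.h.p.
$$\|E_{B_n}(x(t_{n+1}))-E_{B_n}(y(t_{n+1}))\|_{\rm HS}\le4L^{-3}.$$
The exceptional event contributes at most $C\sqrt d\,e^{-cL}$ to the difference of the truncated expectations. ∎

### A.6 Proof of Lemma 4.6: Tracking the Hessian

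Expanding the product gives $D:=E'-E=-2\eta U+\Theta$, where
$$\|\Theta\|_{\rm HS}\le200\eta/L+2\eta^2+6L^{-3}\le\eta/2.$$
So $\|D\|_{\rm HS}\le\frac52\eta$. Recall that $d^{1/L}\le2$. If $\|\hat E\|\le30/L$, then
$$\|E'\|_{S_L}\le2(30/L+\eta)+\tfrac52\eta\le100/L.$$

Otherwise, let $p=2L-2$ and $s\in[0,1]$. Then $\|E+sD-\hat E\|_{S_p}\le5\eta\le\|\hat E\|_{S_p}/(6L)$. Expand the power, apply Hölder's inequality for Schatten norms, and use $\|\hat E\|_{S_p}^{L-1}=\|\hat E^{L-1}\|_{\rm HS}$. This gives
$$\|(E+sD)^{L-1}-\hat E^{L-1}\|_{\rm HS}\le(e^{1/6}-1)\|\hat E^{L-1}\|_{\rm HS}\le\tfrac15\|\hat E^{L-1}\|_{\rm HS}.$$
Consequently
$$\frac1L\frac d{ds}\operatorname{Tr}(E+sD)^L=\langle(E+sD)^{L-1},D\rangle\le\|\hat E^{L-1}\|_{\rm HS}\Big(-2\eta+\frac\eta2+\frac\eta2\Big)<0.$$
Since $L$ is even, $\|E'\|_{S_L}\le\|E\|_{S_L}$. ∎

### A.7 Proof of Lemma 4.7: Removing adaptivity

If PFLA stops early, complete its schedule with $U_n=0$. Let $\mathcal F_n$ be generated by the increments of $W$ before $t_n$. Then $B_{n+1}$ is $\mathcal F_n$-measurable.

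Let $x^{(n)}$ be the run of the realized schedule up to time $nT$, driven by the increments of $W$ after $t_{n-1}$ and by fresh independent increments before $t_{n-1}$. Conditionally on $\mathcal F_{n-1}$, it is the run of a deterministic schedule. Define the events
$$\mathcal C_n=\{\|\bar E_k\|_{S_L}\le100/L\ \text{ for all }k\le n\},$$
$$\mathcal A_n=\mathcal C_n\cap\{|\hat x(t)-x^{(n)}(t)|_t\le1\ \text{ for all }t\in\Gamma_n\cap[t_n,nT]\}.$$
The event $\mathcal A_0$ is certain. We show that $\mathbb P(\mathcal A_n\setminus\mathcal A_{n+1})\le e^{-cL}$. The lemma then follows with $x=x^{(N)}$.

The event $\mathcal C_n$ is $\mathcal F_{n-1}$-measurable. On it, Lemma 4.5 shows that Lemma 4.4 applies to the realized schedule through phase $n+1$. We use Lemma 4.4 three times:

- Conditionally on $\mathcal F_{n-1}$, part (b) applies to $x^{(n)}$.
- Conditionally on $\mathcal F_{n-1}$, part (d) applies to $x^{(n)}$ and $x^{(n+1)}$ up to time $nT$. Their increments are independent before $t_n$ and equal afterwards.
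- Conditionally on $\mathcal F_n$, part (a) applies to $x^{(n+1)}$.

Assume $\mathcal A_n$ and these three conclusions. Then $\|\hat E_n-\bar E_n\|\le\eta/2+4L^{-5}\le\eta$. Lemmas 4.5 and 4.6, with $\Xi=B_n^\top(\bar H_{n+1}-\bar H_n)B_n$, give $\mathcal C_{n+1}$.

After the copying step, $\hat x$ is within $2+2L^2$ of $x^{(n+1)}$ on $\Gamma_{n+1}\cap(nT-L,nT]$. In phase $n+1$ the two use the same $\xi$, because $nT-L>t_n$. By Lemma 4.3, their distance from time $t_{n+1}$ on is at most $3L^2q^{L^2/2}\le1$. ∎

### A.8 Proof of Lemma 4.8: The end of the path is the target

We freeze the parameters for a long time and compare the run with the exact dynamics. This is done only in the analysis. Let $a=NT$, and repeat phase $N$, with $B_n=I$, until time $b=a+(dL)^{C_1}T$. The integer constant $C_1$ is fixed in Step 4, and the exponents written $O(1)$ below do not depend on it.

**Step 1: The law stops moving.** Let $n\ge N$, and suppose $\|\bar E_k\|\le\frac1{10}$ for all $k\le n$. Then $\mathcal G_{n+1}$ holds w.h.p. After time $a$, the runs $x$ and $x^T$ obey the same recursion. By Lemma 4.3, they are within $e^{-cL}$ of each other from time $t_{N+1}$ on.

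By (3), it follows that $\|\bar E_{n+1}-\bar E_n\|\le e^{-cL}$. It also follows that the laws of $x(nT)$ and $x((n+1)T)$ can be coupled within $e^{-cL}$ w.h.p. By induction, these statements hold up to time $b$. Gluing the couplings, the law of each $x(nT)$, including $x(b)$, can be coupled within distance 1 of $x(a)$ w.h.p.

**Step 2: Crude bounds on $\nu$.** Apply Lemma 4.1 to $x(a)$, with $\Omega$ as in Appendix A.4 and $\Lambda=L^{3/2}\sqrt d$. Combine this with Step 1 and the bound $L^2$ on increments. W.h.p., all $x(t)$ with $a-L\le t\le b$ lie in one deterministic ball of radius $3L^5\sqrt d$.

Over a time window of length $L$, $x$ varies by at most $2L^3\sqrt d$ and $\nabla f(x)$ by at most $3L^3\sqrt d$. So (6) and identity (8), applied to $x$, give w.h.p.
$$\|\nabla f(x(t))\|\le6L^3\sqrt d\qquad(a-L\le t\le b).\tag{9}$$

Now average (8) over $t\in(a,a+dL^8]$. The differences $x(t)-x(t-s)$ telescope and contribute at most $6L^{-2}$. Since $\xi$ has dependence range $L$, its average has norm at most $2L^{-3}$ w.h.p. Fix one such outcome. It provides $\frac15$-good points $x_i$ in the ball, satisfying (9), such that a convex combination of the $\nabla f(x_i)$ has norm at most $\frac1{4\kappa}$. Translate so that one of them is the origin; recursion (2) is translation-equivariant.

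By Lemma 4.2 and convexity, for all $v\in\mathbb R^d$,
$$f(v)\ge f(x_i)+\langle\nabla f(x_i),v-x_i\rangle+\frac{\|v-x_i\|-1}{2\kappa}.$$
Taking the convex combination gives $f(v)\ge f(0)+\frac{\|v\|}{4\kappa}-(dL)^{O(1)}$. Also $f\le f(0)+(dL)^{O(1)}$ on the unit ball. Therefore
$$\mathbb E_\nu\|X\|^2\le(dL)^{O(1)},\qquad\log\int e^{f(0)-f}\le(dL)^{O(1)}.\tag{10}$$
By (T3), $\nu_\delta$ has Poincaré constant $(dL)^{O(1)}$ for all small $\delta$.

**Step 3: Comparison with the diffusion.** For real $t$, let $\bar x(t)$ be the value of $x$ at the last grid time not after $t$. Write $R=R_I$. For real $t\in[a,b]$, define
$$\tilde x(t)=\int_{a-L}^t(t-s)e^{-(t-s)}\big(2\,dW_s+R(\bar x(s))\,ds\big).$$
At grid times, this differs from (2) only through delays greater than $L$. So $\|\tilde x-x\|\le1$ at grid times, w.h.p.

Within a grid interval, the $ds$-integral changes by at most $L^2+1$. The stochastic integral has a Gaussian derivative with covariance at most $I$. By the moment bound in (T1), it changes by at most $3h\sqrt{dL}$ w.h.p. Thus w.h.p. $\|\tilde x-\bar x\|\le2L^2$ on $[a,b]$.

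Let $(Y,V)$ solve (1) for the potential $f_\delta$, driven by $W$. Start it at time $a$ from $(\tilde x(a),\tilde x'(a))$ plus an independent uniform point of the unit ball of $\mathbb R^{2d}$. The difference $e=Y-\tilde x$ solves
$$\big(\tfrac d{dt}+1\big)^2e=Y-\nabla f_\delta(Y)-R(\bar x).$$

As long as $\|e\|\le L^3$, the point $Y$ stays in a fixed compact subset of $\mathcal X$, by Lemma 4.2. On this set $\|\nabla f_\delta-\nabla f\|\le1$ for small $\delta$. The homogeneous solution has norm at most 2, and the Green's function has mass 1. Hence
$$\|e(t)\|\le3+\big(1-\tfrac1{2\kappa}\big)\Big(\sup_{s\le t}\|e(s)\|+2L^2\Big).$$
By continuity, w.h.p. $\|e\|\le2\kappa(3+2L^2)\le L^3/4$ throughout $[a,b]$.

**Step 4: The diffusion mixes.** Condition on the increments of $W$ before $a$. W.h.p. $x(a)$ is $\frac15$-good, lies in the ball of Step 2 and satisfies (9), while $\|\tilde x(a)-x(a)\|\le1$ and $\|\tilde x'(a)\|\le(dL)^{O(1)}$. By (10), the density of $\nu_\delta\otimes\mathcal N(0,I)$ is then at least $\exp(-(dL)^{O(1)})$ on the initial ball. So the initial $\chi^2$-divergence is at most $\exp((dL)^{O(1)})$.

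By (T4), if $C_1$ is large and $\delta$ is small, $Y(b)$ can be coupled to equal some $X\sim\nu$ w.h.p. Then $\|X-x(b)\|\le L^3/4+1$. Lemma 4.2 and (9) give (4), and Step 1 transfers the coupling from $x(b)$ to $x(a)$. ∎

### A.9 Proof of Lemma 4.9: The second stage

Let $\pi_y(u)\propto\exp(-f(u)-\|u-y\|^2/2\tau)$. The *ideal* chain replaces the rejection step by an exact draw from $\pi_y$. It is a Gibbs sampler with stationary law $\nu$.

**Step 1: The ideal chain contracts.** Let $r=\|y-Y\|\le L^3$. We claim that $\pi_y$ and $\pi_Y$ have a coupling $(x',X')$ with $\|x'-X'\|\le r$ almost surely and
$$\mathbb E\|x'-X'\|\le\frac r{1+\tau/4\kappa}+r\,\pi_Y(\text{not }\tfrac14\text{-good}).\tag{11}$$

Fix a compact set $\mathcal K$ of $\frac14$-good points, and replace $f$ by $f_\delta$. Run the overdamped Langevin diffusions $x'_t$ and $X'_t$ for the two measures with the same noise, both started at one draw from $\pi_Y$. Let $e_t=x'_t-X'_t$. For small $\delta$, convexity and Lemma 4.2 give, while $\|e_t\|\le2L^3$,
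$$\frac d{dt}\|e_t\|\le-\Big(\frac1\tau+\frac{\mathbf 1\{X'_t\in\mathcal K\}}{4\kappa}\Big)\|e_t\|+\frac r\tau.$$
Hence $\|e_t\|\le r$ for all $t$, and $\limsup_t\mathbb E\|e_t\|\le r/(1+\tau/4\kappa)+r\,\pi_Y(\mathcal K^c)$. The claim follows by taking weak limits of the couplings as $t\to\infty$, then $\delta\to0$, and then enlarging $\mathcal K$.

Couple the ideal chain $(x_k,y_k)$ with a stationary chain $(X_k,Y_k)$, using the same Gaussian noise in the first step and (11) in the second. If the initial distance is at most $L^3$, it never increases. By (4), the last term of (11) has expectation at most $e^{-cL}$.

After $\lceil L^2/\tau\rceil$ iterations, the expected distance on this initial event is therefore at most $e^{-cL}$. The next Gaussian step bounds the total variation distance by $\|x_k-X_k\|/\sqrt\tau$. So the ideal output is within $e^{-cL}$ of $\nu$.

**Step 2: The proposals are good.** Let $Z\sim\mathcal N(0,I)$ be independent of $X\sim\nu$, and let $0\le s\le\sqrt{2\tau}$. The Hamiltonian flow $\ddot{\mathsf X}=-\nabla f(\mathsf X)$ started from $(X,Z)$ exists for all time and preserves $\nu\otimes\mathcal N(0,I)$.

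Split $[0,s]$ into $(dL)^{O(1)}$ intervals of length at most $1/(3\sqrt{dL})$. W.h.p. (4) holds at all endpoints, and by (T1) the path has length at most 1 on each interval. Thus $\|\nabla f\|\le7L^3\sqrt d+2$ along the path, and $\|\mathsf X_s-X-sZ\|\le1$. So w.h.p. $X+sZ$ is $0.26$-good and has gradient norm at most $8L^3\sqrt d$.

Let $Y=X+\sqrt\tau Z$, and let $z$ be another independent standard Gaussian. Apply the last statement to $Y+\theta\sqrt\tau z$ for a fine grid of $\theta\in[0,1]$. By Markov's inequality, w.h.p. $Y$ has the following two properties. First, $\|\nabla f(Y)\|\le8L^3\sqrt d$. Second, the set
$$\Omega=\{z:\ \|z\|\le\sqrt{dL}\ \text{ and the segment }[Y,Y+\sqrt\tau z]\text{ is }0.3\text{-good}\}$$
has Gaussian measure at least $1-e^{-cL}$.

Fix such a $Y$, and any $y$ with $\|y-Y\|\le L^3$. Then $\tau\|\nabla f(y)\|\le1$. For $z\in\Omega^+$, the segment $[y,u(z)]$ is $\frac12$-good by Lemma 4.2, and so
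$$\|\nabla w(z)\|\le\tfrac32\sqrt\tau\,\|u(z)-y\|\le2L^{-2}.$$
By Lemma 4.1, there is a number $w_0$ such that $S=\{|w-w_0|\le1\}$ has Gaussian measure $\gamma(S)\ge1-p$, where $p=e^{-cL}$.

**Step 3: The rejection step is accurate.** In the variable $z$, the law $\pi_y$ is proportional to $e^w\gamma$. The function $w$ is concave, so $t\mapsto\gamma(w\ge t)$ is log-concave by Prékopa's theorem. It is at least $\frac12$ at $w_0-1$ and at most $p$ at $w_0+2$. Therefore
$$\gamma(w\ge w_0+2+t)\le p\,(2p)^{t/3}\qquad(t\ge0),$$
and $\pi_y$ gives mass $O(p)$ to the complement of $S$.

Conditionally on $z_0,\dots,z_L\in S$, each acceptance probability is proportional to $e^{w(z_i)}$ and lies in $[e^{-4},1]$. So the step is within total variation distance $O(Lp)+(1-e^{-4})^L$ of $\pi_y$.

By Steps 1 and 2, this applies w.h.p. at every point $y_k$ of the ideal chain. The second stage can therefore be coupled to agree with the ideal chain w.h.p. ∎

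## B The Hard Instance

### B.1 Proof of Lemma 4.10: Self-concordance

Condition (B1) is equivalent to
$$\langle\nabla^3\phi[v],A\rangle^2\le4\alpha\,(v^\top Hv)\operatorname{Tr}(HAHA)\qquad\text{for all }v\text{ and all symmetric }A.$$
This form also makes sense for singular $H$, and it is preserved by composition with affine maps. It is preserved by sums, with the same $\alpha$, by the Cauchy–Schwarz inequality and because $\operatorname{Tr}(H_iAH_jA)\ge0$ for $H_i,H_j\succeq0$.

The first two terms of (5) consist of a linear function and terms $-\beta\log(\text{affine})$. They satisfy (B1) with parameter $1/\beta\le\alpha$. We also have $|\chi'''|\le(C/b)(\chi'')^{3/2}$, and likewise for $\psi$. So $F$ satisfies (B1) with parameter $1/\beta$ when $C_2$ is large.

For the last term of (5), let
$$p=\frac K{K-F}\ge1,\qquad\mathsf N=p\nabla^2F,\qquad g=pK^{-1/2}\nabla F.$$
Its Hessian in $(s,w)$ is $\mathsf N+gg^\top\succ0$. The derivative of this Hessian in the direction $v$ is
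$$p\nabla^3F[v]+K^{-1/2}\big(\langle g,v\rangle\mathsf N+\mathsf Nvg^\top+gv^\top\mathsf N+2\langle g,v\rangle gg^\top\big).$$
Take $v$ with $v^\top(\mathsf N+gg^\top)v=1$, and multiply on both sides by $(\mathsf N+gg^\top)^{-1/2}$. The result has Hilbert–Schmidt norm at most
$$2\beta^{-1/2}+(\sqrt d+4)K^{-1/2}\le3\beta^{-1/2}\le2\sqrt\alpha.$$
Thus $f$ satisfies (B1).

The first two terms of (5) have a positive definite Hessian in $(s,u)$, so $\nabla^2f\succ0$. Their sum and the last term are both nonnegative and vanish at the origin, so $x^*=0$. At every boundary point of $\mathcal X$, at least one of the two tends to infinity. ∎

### B.2 Proof of Lemma 4.11: The whole chain moves

On $\mathcal X$ we have $|w_i-w_{i+1}|<3b$. So $s>\Delta$ implies $w_\ell>b$, and it suffices to show that $\nu(s\le\Delta)\le0.03$.

By convexity, $F\le f\le\langle\nabla f(x),x\rangle$. Integration by parts gives $\mathbb E_\nu F\le d$. Hence $\nu(F>K/2)\le2d/K\le0.02$.

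After integrating out $u$, the density of $(s,w)$ is proportional to $e^{G(s)}(1-F/K)^K$, where
$$G(s)=(2\beta+1)n\log(1+s/r)-2\beta ns/r.$$
For $-r<s\le2\Delta=r/(4\beta)$,
$$G'(s)=\frac nr\cdot\frac{1-2\beta s/r}{1+s/r}\ge\frac n{3r}.$$

Let $A=\{s\le\Delta,\ F\le K/2\}$. Translate $A$ by adding $\Delta$ to each of $w_0,\dots,w_\ell$. This increases $G$ by at least $n/(24\beta)\ge d/(72\beta)$. It leaves $P_\ell w$ and the terms $\chi$ unchanged. Since $|\psi'|\le Cb$, it increases $F$ by at most
$$Cb^2\ell^2\le C'C_2^2c_0^2\,d/\beta\le d/(1000\beta)$$
for small $c_0$. Thus $F$ stays below $3K/4$, and $-K\log(1-F/K)$ increases by at most $d/(250\beta)$.

The translation therefore multiplies the density on $A$ by at least $e^{d/(110\beta)}$. Since $k\ge1$ forces $d/\beta\ge(\log2)/(4c_0^2)$, we get $\nu(A)\le e^{-d/(110\beta)}\le0.01$. ∎

### B.3 Proof of Lemma 4.12: One direction per round

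If $|t|,|t'|\le b$, then $\Psi(t,t')=(t^2+t'^2)/4$. So near any point with $|w_j|<b$ for all $j\ge i$, the function $F$ coincides with
$$F_i=\sum_{j=0}^{i-1}\Psi(w_j,w_{j+1})+\tfrac14w_i^2+\tfrac12\|P_iw\|^2,$$
which depends only on $e_1,\dots,e_i$.

Run the algorithm against the following simulated oracle. In round $i$, it answers "outside $\mathcal X$" if $\|P_{i-1}w\|^2>4K$. Otherwise it answers according to (5), with $F_i$ in place of $F$. Treat the output as one further query, made in round $\ell$.

The queries of round $i$ then depend only on $e_1,\dots,e_{i-1}$ and on the randomness of the algorithm. Given these, each $e_j$ with $j\ge i$ is uniform on the unit sphere of a space of dimension at least $d/4$. By concentration on the sphere and a union bound, with probability at least $0.99$, every query of every round $i$ satisfies
$$|w_j|\le C\sqrt{(\log Q)/d}\;\|P_{i-1}w\|\qquad\text{for all }j\ge i.$$
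Assume this event. There are two cases.

- If $\|P_{i-1}w\|^2\le4K$, then $|w_j|\le10C\sqrt{\beta\log Q}<b$ for all $j\ge i$, provided $C_2$ is large. So $F=F_i$ near the query.
- If $\|P_{i-1}w\|^2>4K$, we use $C^2\ell(\log Q)/d\le2C^2c_0^2\le\frac12$. This gives $F\ge\frac12\|P_\ell w\|^2\ge\frac14\|P_{i-1}w\|^2>K$, so the query is indeed outside $\mathcal X$.

In both cases the simulated answer is the true one, so the simulated and true executions coincide. The same two cases, applied to the output, show that it either has $|w_\ell|<b$ or lies outside $\mathcal X$. ∎
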